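\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\Diag}{\mathsf{Diag}}
\newcommand{\op}{\mathrm{op}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A spanning tree proof of the spectral norm bound for\\ expected products of random Fourier-Walsh matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Davis, Drusvyatskiy, and Fazel bounded the operator norm of $\E[A_1^\top(A_2A_2^\top)\cdots(A_mA_m^\top)A_{m+1}]$ for random Fourier-Walsh matrices $A_r$ with bounded degrees, small weights, and pairwise equal or disjoint index families. We give a short, self-contained proof of their theorem in full. The expected product is diagonal or zero, and its entries can be bounded by choosing a spanning tree in a connected graph.
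\end{abstract}

\section{Introduction}

Let $x^{(1)},\ldots,x^{(n)}$ be independent uniform points of $\{-1,1\}^d$, and write $x^S=\prod_{s\in S}x_s$ for $S\subseteq[d]$. A family $\cS\subseteq 2^{[d]}$ determines the \emph{Fourier-Walsh matrix} $X_{\cS}$, whose entry in row $i\in[n]$ and column $S\in\cS$ is $(x^{(i)})^S$. If $\cS$ and $\cS'$ are disjoint, a direct computation \cite[Appendix~A]{ZDDF} gives
\[
\frac{1}{n^2}\left\|\E\left[X_{\cS}^\top X_{\cS'}X_{\cS'}^\top X_{\cS}\right]\right\|_{\op}=\frac{|\cS'|}{n}.
\]
Thus one small family in the middle makes the whole expected product small. Zhu, Davis, Drusvyatskiy, and Fazel showed that this persists for products of any fixed length. The purpose of this note is to give a simple proof of their theorem.

\begin{theorem}[Main result; {\cite[Theorem~1]{ZDDF}}]\label{thm:main}
For each $r\in[m+1]$, let $\cS_r\subseteq 2^{[d]}$, $w^{(r)}\in\R_+^{\cS_r}$, and $A_r=X_{\cS_r}\Diag(w^{(r)})$. Put
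\begin{equation}\label{eq:M}
M=A_1^\top\bigl(A_2A_2^\top\bigr)\cdots\bigl(A_mA_m^\top\bigr)A_{m+1}.
\end{equation}
Suppose that for all $r,t\in[m+1]$:
\begin{enumerate}
\item {\bf (degree bound)} every member of $\cS_r$ has at most $p_r$ elements;
\item {\bf (trivial intersection)} the families $\cS_r$ and $\cS_t$ are equal or disjoint;
\item {\bf (small weights)} $\|w^{(r)}\|_\infty=O_d(n^{-1/2}\wedge d^{-p_r/2})$.
\end{enumerate}
Then every $j\in[m+1]$ with $\cS_j\neq\cS_1$ and $\cS_j\neq\cS_{m+1}$ satisfies
\begin{equation}\label{eq:main}
\|\E M\|_{\op}=O_d(d^{p_j})\,\|w^{(1)}\|_\infty\|w^{(m+1)}\|_\infty .
\end{equation}
\end{theorem}

The idea of the proof is as follows. A term in the expansion of $M$ has nonzero mean only if its sets satisfy one parity equation for each sample. Adding all of the equations shows that $\E M$ is diagonal or zero, so it is enough to bound individual entries. Adding some of them shows that a graph on the samples occurring in the term is connected. The equations then determine the sets on a spanning tree of this graph from the remaining sets. If $q$ distinct samples occur, the $q-1$ tree edges carry weight $O_d(n^{1-q})$, which offsets all but one factor of $n$ in the choice of the samples.

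The degrees enter only through the cardinalities $|\cS_r|$. As a result, the same argument gives an explicit inequality with no degree assumption, under $\ell_2$ and $\ell_\infty$ bounds on the weights and the condition $\cS_1\cap\cS_j=\emptyset$ (Theorem~\ref{thm:general}). It also recovers the extension to blocks of coordinates in \cite[Theorem~2]{ZDDF}.

\subsection{Related literature}

The only earlier proof of Theorem~\ref{thm:main} that we know of is the original one \cite{ZDDF}, which bounds $b_1^\top(\E M)b_2$ for arbitrary unit vectors. It first derives four inequalities for weighted sums of monomials, by counting binary matrices and bounding the norms of set intersection matrices. It then partitions both the sample and the feature indices, repeatedly collapses adjacent indices, redistributes the weights, and finishes with a recursion and a case analysis. We keep the initial expansion and the grouping of sample indices by their pattern of equalities. Two telescoping sums and Lemma~\ref{lem:tree} replace everything else. The same authors apply their bound to kernel machines in \cite{IRKM}. In \cite[Appendix~L]{AGOP} they adapt its proof to second moments of $b_1^\top Mb_2$, which we do not treat here.

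Our tools are classical. The reduction of moments of a random character matrix to a linear system, with one equation per sample, appears in work on random Vandermonde matrices, such as that of Ryan and Debbah \cite{RD}. It also appears in the study of random matrices from linear codes by Babadi and Tarokh \cite{BT} and Xia and Xiong \cite{XX}; see \cite[Section~II]{CKX} for a summary. In that literature, a closed walk with $\ell$ steps and $q$ vertices leaves at most $\ell-q+1$ free indices. Lemma~\ref{lem:tree} is a weighted form of this count. It rests on the textbook fact that a flow is determined by its values outside a spanning tree (compare \cite[Section~1.9]{Diestel}). Our contribution is the reduction of Theorem~\ref{thm:main} to this count: the operator norm equals a single entry, and the walk stays connected when its $j$th step is deleted. The proof does not invoke any of the cited results.

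\smallskip
Section~\ref{sec:notation} fixes notation and Section~\ref{sec:prelim} contains the one lemma we need. We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof} and weaken its hypotheses in Section~\ref{sec:relax}. Appendix~\ref{sec:sharp} gives an example in which the order of \eqref{eq:main} is attained.

\section{Notation}\label{sec:notation}

We write $[m]=\{1,\ldots,m\}$ and $a\wedge b=\min\{a,b\}$. As in \cite{ZDDF}, the notation $O_d$ refers to $d\to\infty$ with $m$ and the degrees fixed, while $n$, the families, and the weights may vary with $d$. We take all families to be nonempty, since otherwise there is nothing to prove.

For $S,T\subseteq[d]$, the sum $S+T$ denotes the symmetric difference. This operation makes $2^{[d]}$ an abelian group with zero element $\emptyset$, in which $S+S=\emptyset$. For uniform $x\in\{-1,1\}^d$ we have
\begin{equation}\label{eq:characters}
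x^Sx^T=x^{S+T},\qquad \E[x^S]=\begin{cases}1&\text{if }S=\emptyset,\\0&\text{otherwise.}\end{cases}
\end{equation}
Graphs are finite and may have loops and parallel edges. The sum $\sum_{e\ni v}$ runs over the edges at the vertex $v$, with each loop counted twice.

\section{Preliminary results}\label{sec:prelim}

The following lemma bounds the total weight of the edge labelings that have a prescribed sum at every vertex.

\begin{lemma}[Labelings of a connected graph]\label{lem:tree}
Let $(V,E)$ be a connected graph, and let a set $B_v\subseteq[d]$ be given for each $v\in V$. For each $e\in E$, let $\lambda_e$ be a nonnegative function on a family $\cS_e\subseteq2^{[d]}$ with
\[
\max_{S}\lambda_e(S)\le\kappa/n\qquad\text{and}\qquad\sum_{S}\lambda_e(S)\le\kappa .
\]
Let $\Gamma$ be the set of labelings $(S_e)_{e\in E}\in\prod_{e\in E}\cS_e$ that solve
\begin{equation}\label{eq:flow}
\sum_{e\ni v}S_e=B_v\qquad\text{for all }v\in V.
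\end{equation}
Then
\[
\sum_{(S_e)\in\Gamma}\ \prod_{e\in E}\lambda_e(S_e)\le\kappa^{|E|}\,n^{1-|V|}.
\]
\end{lemma}

\begin{proof}
Let $F\subseteq E$ be a spanning tree, so that $|F|=|V|-1$. Two solutions that agree outside $F$ are equal. Otherwise the edges on which they differ would form a nonempty forest. At a leaf $v$ of this forest, the two sums in \eqref{eq:flow} would differ in exactly one term, so they could not both equal $B_v$.

Hence each labeling of $E\setminus F$ extends to at most one solution, and the total weight is at most
\[
\prod_{e\in F}\max_S\lambda_e(S)\cdot\prod_{e\in E\setminus F}\sum_S\lambda_e(S)\le\kappa^{|E|}\,n^{-|F|}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The choice of $j$ forces $2\le j\le m$, and trivial intersection gives $\cS_1\cap\cS_j=\emptyset$. The degree bound gives $|\cS_r|\le(d+1)^{p_r}$. Since the weights are small, there is therefore a number $\kappa=O_d(1)$ such that every $r$ satisfies
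\begin{equation}\label{eq:kappa}
\|w^{(r)}\|_\infty^2\le\kappa/n\qquad\text{and}\qquad\|w^{(r)}\|_2^2\le\kappa .
\end{equation}
Put $\lambda_r(S)=(w^{(r)}_S)^2$. Below, $S_r$ always denotes a member of $\cS_r$.

\paragraph{Parity equations.}
Multiplying out $M=(A_1^\top A_2)(A_2^\top A_3)\cdots(A_m^\top A_{m+1})$ gives
\begin{equation}\label{eq:expand}
M_{S_1,S_{m+1}}=w^{(1)}_{S_1}w^{(m+1)}_{S_{m+1}}\sum_{\bi\in[n]^m}\ \sum_{S_2,\ldots,S_m}\ \prod_{r=2}^m\lambda_r(S_r)\ \prod_{r=1}^m\bigl(x^{(i_r)}\bigr)^{S_r+S_{r+1}},
\end{equation}
where $\bi=(i_1,\ldots,i_m)$. By \eqref{eq:characters} and the independence of the samples, the last product has mean one if
\begin{equation}\label{eq:parity}
\sum_{r\in[m]:\ i_r=v}(S_r+S_{r+1})=\emptyset\qquad\text{for all }v\in V_{\bi}:=\{i_1,\ldots,i_m\},
\end{equation}
and has mean zero otherwise.

\paragraph{Reduction to one entry.}
The sum of all the equations \eqref{eq:parity} telescopes to $S_1+S_{m+1}=\emptyset$. Thus $(\E M)_{S_1,S_{m+1}}=0$ unless $S_1=S_{m+1}$. So the nonnegative matrix $\E M$ has at most one nonzero entry in each row and column, and $\|\E M\|_{\op}$ equals its largest entry.

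\paragraph{Connectivity.}
Let $G_{\bi}$ be the graph on $V_{\bi}$ that has, for each $r\in\{2,\ldots,m\}\setminus\{j\}$, an edge $r$ joining $i_{r-1}$ to $i_r$. It has $m-2$ edges and is the union of the two walks
\[
i_1,\ldots,i_{j-1}\qquad\text{and}\qquad i_j,\ldots,i_m .
\]
Suppose that the walks have no common vertex. Then the sum of the equations \eqref{eq:parity} over the vertices of the first walk reads
\[
\emptyset=\sum_{r=1}^{j-1}(S_r+S_{r+1})=S_1+S_j,
\]
which is impossible because $\cS_1\cap\cS_j=\emptyset$. Hence only tuples $\bi$ with connected $G_{\bi}$ contribute to $\E M$.

\paragraph{Completing the proof.}
Fix such a tuple $\bi$, together with $S_1$, $S_j$, and $S_{m+1}$. Each remaining set $S_r$ occurs in \eqref{eq:parity} once for each of the two ends $i_{r-1}$ and $i_r$ of the edge $r$. Moving the fixed sets to the right side therefore turns \eqref{eq:parity} into a system of the form \eqref{eq:flow} on $G_{\bi}$. By Lemma~\ref{lem:tree}, the sum of $\prod_{r=2}^m\lambda_r(S_r)$ over its solutions is at most $\lambda_j(S_j)\,\kappa^{m-2}n^{1-|V_{\bi}|}$. Summing over $S_j$ and $\bi$ yields
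\[
(\E M)_{S_1,S_{m+1}}\le w^{(1)}_{S_1}w^{(m+1)}_{S_{m+1}}\cdot\kappa^{m-2}\,n\|w^{(j)}\|_2^2\sum_{\bi\in[n]^m}n^{-|V_{\bi}|}.
\]
The equalities among $i_1,\ldots,i_m$ define a partition of $[m]$ into $|V_{\bi}|$ blocks, and a partition with $q$ blocks arises from at most $n^q$ tuples. The last sum is thus at most the number of partitions of $[m]$, which is at most $m^m$. Taking the largest entry, we obtain
\begin{equation}\label{eq:explicit}
\|\E M\|_{\op}\le m^m\kappa^{m-2}\cdot n\|w^{(j)}\|_2^2\cdot\|w^{(1)}\|_\infty\|w^{(m+1)}\|_\infty .
\end{equation}
Finally, $n\|w^{(j)}\|_2^2\le\kappa|\cS_j|=O_d(d^{p_j})$, which proves \eqref{eq:main}.\qed

\section{Relaxing assumptions in Theorem~\ref{thm:main}}\label{sec:relax}

The derivation of \eqref{eq:explicit} used only the disjointness of $\cS_1$ and $\cS_j$, and the bounds \eqref{eq:kappa} for the edges of $G_{\bi}$. We have therefore proved the following statement, valid for all $n$ and $d$.

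\begin{theorem}[Arbitrary degrees]\label{thm:general}
Define $M$ by \eqref{eq:M} from any families $\cS_r\subseteq2^{[d]}$ and weights $w^{(r)}\in\R_+^{\cS_r}$. Let $2\le j\le m$ and $\kappa>0$, and suppose that:
\begin{enumerate}
\item {\bf (one disjoint pair)} $\cS_1\cap\cS_j=\emptyset$;
\item {\bf (small weights)} the bounds \eqref{eq:kappa} hold for all $r\in\{2,\ldots,m\}\setminus\{j\}$.
\end{enumerate}
Then the inequality \eqref{eq:explicit} holds.
\end{theorem}

In particular, we recover the second theorem of \cite{ZDDF}, where the sets are assembled from blocks of coordinates of different sizes.

\begin{corollary}[Blocks of coordinates; {\cite[Theorem~2]{ZDDF}}]
Fix an integer $\ell$ and constants $s_k\in[0,1]$ and $p_r^{[k]}\geq 0$ for $k\in[\ell]$ and $r\in[m+1]$. Let $\cT_1,\ldots,\cT_\ell\subseteq[d]$ be disjoint sets with $|\cT_k|=O_d(d^{s_k})$. Suppose that every $S\in\cS_r$ lies in $\bigcup_k\cT_k$ and satisfies $|S\cap\cT_k|\le p_r^{[k]}$ for all $k$. Then Theorem~\ref{thm:main} holds with this condition in place of the degree bound and with $p_r:=\sum_{k}s_kp_r^{[k]}$.
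\end{corollary}

\begin{proof}
We have $|\cS_r|\le\prod_k(|\cT_k|+1)^{p_r^{[k]}}=O_d(d^{p_r})$. Hence \eqref{eq:kappa} holds with $\kappa=O_d(1)$, and $n\|w^{(j)}\|_2^2=O_d(d^{p_j})$. Now apply Theorem~\ref{thm:general}.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BT}
B.~Babadi and V.~Tarokh.
Spectral distribution of random matrices from binary linear block codes.
\emph{IEEE Transactions on Information Theory} 57, 2011.

\bibitem{CKX}
C.~H.~Chan, E.~Kung, and M.~Xiong.
Random matrices from linear codes and Wigner's semicircle law.
arXiv:1808.09129, 2018.

\bibitem{Diestel}
R.~Diestel.
\emph{Graph Theory}, fifth edition. Springer, 2017.

\bibitem{RD}
{\O}.~Ryan and M.~Debbah.
Asymptotic behaviour of random Vandermonde matrices with entries on the unit circle.
arXiv:0802.3570, 2008.

\bibitem{XX}
J.~Xia and M.~Xiong.
On a question of Babadi and Tarokh.
arXiv:1307.3741, 2013.

\bibitem{ZDDF}
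L.~Zhu, D.~Davis, D.~Drusvyatskiy, and M.~Fazel.
Spectral norm bound for the product of random Fourier-Walsh matrices.
arXiv:2504.03148, 2025.

\bibitem{IRKM}
L.~Zhu, D.~Davis, D.~Drusvyatskiy, and M.~Fazel.
Iteratively reweighted kernel machines efficiently learn sparse functions.
arXiv:2505.08277, 2025.

\bibitem{AGOP}
L.~Zhu, D.~Davis, D.~Drusvyatskiy, and M.~Fazel.
Average Gradient Outer Product in kernel regression provably recovers the central subspace for multi-index models.
arXiv:2605.15082, 2026.

\end{thebibliography}

\appendix
\section{Sharpness of the estimate \eqref{eq:main}}\label{sec:sharp}

Fix integers $2\le j\le m$ and $0\le p_j<p$, and let $d\geq p$. Let $\cS_j$ consist of all subsets of $[d]$ of size $p_j$, and let every other $\cS_r$ consist of all subsets of size $p_r=p$. Take $n=\binom dp$ and set all weights equal to $n^{-1/2}$. The hypotheses of Theorem~\ref{thm:main} hold, as do those of Theorem~\ref{thm:general} with $\kappa=1$.

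If $S_1=S_{m+1}$ and $i_1=\cdots=i_m$, then \eqref{eq:parity} holds for every choice of $S_2,\ldots,S_m$. These terms contribute $n^{-1}\cdot n\prod_{r=2}^m\|w^{(r)}\|_2^2=|\cS_j|/n$ to the mean of \eqref{eq:expand}, and all other terms have nonnegative mean. Together with \eqref{eq:explicit}, this gives
\[
\frac1n\binom{d}{p_j}\le\|\E M\|_{\op}\le\frac{m^m}{n}\binom{d}{p_j}.
\]
Since $\|w^{(1)}\|_\infty\|w^{(m+1)}\|_\infty=1/n$, the factor $d^{p_j}$ in \eqref{eq:main} cannot be reduced in general.

\end{document}
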